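# Polar XOR-CD: Certified Constrained Structure Generation from XOR Queries No Harder Than Conditional Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

XOR-CD (Ding et al., 2021) learns a generative model over a constrained space by sending random parity (XOR) constraints to an NP oracle. Its sampling guarantee is void if the solver times out, and the XORs can turn an easy model into a hard query. We remove both obstacles, up to polynomial factors. Our learner poses two queries built from an explicit XOR system on a batch of structures. For every solver, answering both certifies with high probability that the generated distribution is nearly as close to each bounded-norm model as the data are. If the data follow such a model, this certifies closeness to the data in total variation. Given data and a prefix-conditional sampler for the model family, both queries can be answered in polynomial time at the global optimum of the likelihood. For self-reducible classes, solving weighted queries on our system with a small slack is polynomial-time equivalent to approximate sampling and counting. In an oracle model, this fails for dense random XORs and for every model-independent hash of a single structure. The polynomials are large, and the results are theoretical.

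## 1. Introduction

A generator of delivery routes, experiment designs or protein alignments must obey hard constraints and also resemble its training data. Ding et al. (2021) proposed XOR-CD for this purpose. It fits an exponential family on the valid structures, drawing the negative samples of contrastive divergence by XOR sampling (Ermon et al., 2013). The appeal is that a constraint solver does all the probabilistic work.

The solver, however, is asked to do two difficult things. First, it must be complete, because XOR sampling draws conclusions from the answer "no solution". The protein experiment of Ding et al. stops each query after fifteen minutes, and so falls outside the guarantee. Second, it must cope with the XORs. Even for independent biased bits, a dense XOR query with a weight threshold is a syndrome decoding problem for a random linear code, which is believed to be exponentially hard. Work on short XORs reduces the cost in practice, but to our knowledge it gives no bound on the hardness of the query in terms of the hardness of the model.

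We ask whether either difficulty is inherent in learning with XORs. Neither is, because learning differs from sampling in two ways. It involves only batch averages, so a whole batch can be hashed at once. It also comes with data, which can take the place of the solver's negative answers. We obtain three results.

1. **Certified generation with any solver.** The solver must recover a hidden batch of data from its hash, and must produce a valid batch with a prescribed random hash. Passing both tests certifies the generated distribution, up to the misspecification of the model family (Theorem 1).
2. **XORs that add only polynomial overhead.** A conditional sampler for the model family, together with data, answers both queries in polynomial time (Theorems 1 and 2). For self-reducible classes, solving slack queries is equivalent to sampling (Theorem 3). The XOR system does not depend on the constraints, the features or the data.
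3. **Separation from the usual hash families.** Even with an exact counting oracle for the model, dense XORs on a batch need $2^{\Omega(n)}$ oracle calls. Any model-independent hash of a single structure, at a rate near its entropy, needs $2^{\Omega(\sqrt n)}$ calls (Theorem 4).

## 2. Preliminaries

Logarithms, entropies and divergences are in base 2. We write $h_2$ for the binary entropy and TV for total variation distance.

### 2.1. Exponential Family Models

Let $\mathcal X\subseteq\{0,1\}^n$ be the set of valid structures and $\phi:\{0,1\}^n\to[0,1]^d$ a rational feature map. Membership in $\mathcal X$ and $\phi$ are computable in polynomial time. The model is
$$P_\theta(x)=2^{\theta\cdot\phi(x)-\Lambda(\theta)},\qquad x\in\mathcal X,$$
where $\Lambda(\theta)$ normalizes. The data come from an arbitrary distribution $D$ on $\mathcal X$, with $\mu=\mathbb E_D\phi$. The negative log-likelihood is $\mathcal L(\theta)=\Lambda(\theta)-\theta\cdot\mu$, and $\mathrm{OPT}=\inf_\theta\mathcal L(\theta)$. Every distribution $Q$ on $\mathcal X$ satisfies
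$$\mathrm{KL}(Q\|P_\theta)=\mathcal L(\theta)-H(Q)+\theta\cdot(\mu-\mathbb E_Q\phi).\tag{1}$$

### 2.2. Conditional Samplers and Predictors

A *conditional sampler* takes $\theta$, a prefix $z$ of a valid structure, and $\zeta>0$. It returns a string whose law is within TV distance $\zeta$ of $P_\theta(\cdot\mid z)$. We call it only with $\|\theta\|_1$ and $1/\zeta$ polynomially bounded. An NP oracle yields such a sampler (Jerrum et al., 1986), and many families have one without any oracle.

A *predictor* $M$ maps each string of length less than $n$ to a number in $\{0,1/\Gamma,\dots,1\}$, using fresh coins on each call. Drawing $p_j=M(x_{<j})$ and then $x_j\sim\mathrm{Bernoulli}(p_j)$, for $j=1,\dots,n$, defines a law $P_M$ and an entropy
$$H(M)=\sum_j\mathbb E\,h_2(p_j).$$
If instead $x\sim D$ and $p_j=M(x_{<j})$, we put $H_D(M)=\sum_jH(x_j\mid p_j)$. This is at most the log-loss of $M$ on $D$.

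### 2.3. XOR Queries on Batches

Throughout, $C_0$ is a sufficiently large absolute constant and $m\ge(2n)^{C_0}$ is a power of two. A *batch* $\mathbf x$ is a list of
$$K=nm^3\lceil\log(nm)\rceil$$
strings in $\{0,1\}^n$. It is divided into at most $m^4$ *blocks* of $m$ strings each. A *rate* is a number $r\in\{0,1/m,\dots,n\}$.

Supplement A constructs binary matrices $A_r$ and $\bar A_r$ that act on batches. They depend only on $(n,m,r)$ and are computable deterministically in time $\mathrm{poly}(m)$. Their numbers of rows $k_r$ and $\bar k_r$ satisfy
$$(r-n/m)K\le k_r\le rK,\qquad \bar k_r\le(r+n/m)K.\tag{2}$$
Thus each imposes about $r$ XOR constraints per structure.

## 3. Polar XOR-Contrastive Divergence

Like contrastive divergence, Algorithm 1 has a positive phase on data and a negative phase on generated structures. Each phase is one query. A *solver* is any procedure that responds to the queries. It may be randomized, stateful, adversarial and computationally unbounded, and it may know $D$. It sees the learner's samples and coins only through the messages sent.

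**Algorithm 1: Polar XOR-CD**

*Input:* $\mathcal X$, $\phi$, samples from $D$, and $\varepsilon\in\{1/2,1/4,\dots\}$. Let $m$ be the least power of two that is at least $(2nd/\varepsilon)^{C_0}$.

1. Send the solver the mean $\hat\mu$ of $\phi$ over $m$ examples. The solver names a rate $r$. Put $r'=\min\{n,r+4\varepsilon\}$.
2. *Positive phase.* Draw a batch $\mathbf x^+$ of $K$ fresh examples and send $\bar A_{r'}\mathbf x^+$. Reject unless the solver returns $\mathbf x^+$.
3. *Negative phase.* Send a uniform $y\in\{0,1\}^{k_r}$. Reject unless the solver returns $\mathbf x=(x^1,\dots,x^K)$ with
$$\mathbf x\in\mathcal X^K,\qquad\Big\|\frac1K\sum_a\phi(x^a)-\hat\mu\Big\|_\infty\le3\varepsilon,\qquad A_r\mathbf x=y.$$
Output a uniformly random member of $\mathbf x$.

The learner runs in polynomial time and outputs only valid structures. Step 3 is the learned generator, and it can be repeated without new data.

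### 3.1. Certified Generation at the Global Optimum

**Theorem 1 (main).** *Let $\mathcal X$, $\phi$ and $D$ be arbitrary.*

*(a) For every solver, with probability at least $1-2/m$, either Step 2 rejects or the following holds. Condition on everything before Step 3, including all data drawn. Suppose the solver then passes Step 3 with probability at least $2^{-\varepsilon K/2}$, and let $Q$ be the law of the output given that it passes. For every $\theta$,*
$$\mathrm{KL}(Q\|P_\theta)\le\mathcal L(\theta)-r+\varepsilon(1+4\|\theta\|_1)\le\mathrm{KL}(D\|P_\theta)+\varepsilon(8+4\|\theta\|_1).\tag{3}$$

*(b) Given a conditional sampler and its own samples from $D$, a polynomial-time solver achieves the following with probability at least $1-4/m$. It names a rate $r\ge\mathrm{OPT}-3\varepsilon$, passes Step 2, and reaches a state from which it passes Step 3 with probability at least $1-1/m$.*

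By (3), Pinsker's inequality and the triangle inequality,
$$\mathrm{TV}(Q,D)^2\le2\inf_\theta\big[\mathrm{KL}(D\|P_\theta)+\varepsilon(8+4\|\theta\|_1)\big].$$
So if the data come from a model of polynomial norm, any solver that passes generates from nearly the true distribution, for a suitable inverse-polynomial $\varepsilon$. Since $Q$ is conditioned on the data, replaying examples does not help the solver.

Without any assumption on $D$, a rate $r\ge\mathrm{OPT}-3\varepsilon$ turns the first inequality of (3) into
$$\mathrm{KL}(Q\|P_{\theta^*})\le4\varepsilon(1+\|\theta^*\|_1)$$
for every global maximizer $\theta^*$ of the likelihood. No answer of the form "no solution" is ever trusted.

*Proof of (a).* By Hoeffding's inequality, $\|\hat\mu-\mu\|_\infty\le\varepsilon$ except with probability $2de^{-2m\varepsilon^2}\le1/m$.

We next show that if $H(D)>r+7\varepsilon$, then Step 2 is passed with probability at most $1/m$. For $x\sim D$, let $Y=-\log D(x)$. Since $\Pr[Y>n+t]\le2^{-t}$ for $t\ge0$, we have $\mathbb EY^2\le(n+3)^2$. By Chebyshev's inequality,
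$$D^{\otimes K}(\mathbf x^+)\le2^{-K(H(D)-\varepsilon)}$$
except with probability $(n+3)^2/(K\varepsilon^2)$. Fix the solver's state and coins, which are independent of $\mathbf x^+$. By (2), it has at most $2^{(r+5\varepsilon)K}$ possible answers. It therefore passes with probability at most
$$\frac{(n+3)^2}{K\varepsilon^2}+2^{-\varepsilon K}\le\frac1m.$$

It remains to prove (3) for a history in which $\|\hat\mu-\mu\|_\infty\le\varepsilon$ and $H(D)\le r+7\varepsilon$. A given batch can be accepted for only one value of $y$. Conditioned on acceptance, every batch thus has probability at most
$$2^{-k_r+\varepsilon K/2}\le2^{-(r-\varepsilon)K}.$$
Subadditivity and concavity of entropy give $H(Q)\ge r-\varepsilon$. The moment test gives $\|\mathbb E_Q\phi-\mu\|_\infty\le4\varepsilon$. Substituting into (1) proves the first inequality. The second follows from $\mathcal L(\theta)=\mathrm{KL}(D\|P_\theta)+H(D)$. ∎

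Part (a) uses only the sizes of the matrices. The difficulty lies in part (b), which rests on the next theorem. It says that one fixed XOR system is tractable on both sides of the entropy, for every predictor.

**Theorem 2.** *Let $0<\varepsilon<1$ and $m\ge(2n/\varepsilon)^{C_0}$. There are randomized algorithms, running in time $\mathrm{poly}(m,\Gamma)$ with oracle access to any predictor $M$, that do the following.*

*(a) Suppose $r\le\max\{0,H(M)-\varepsilon\}$. Given any $y\in\{0,1\}^{k_r}$, the first algorithm returns a batch with $A_r\mathbf x=y$. The law of each block is within TV distance $m^{-6}$ of $P_M^{\otimes m}$.*

*(b) Suppose $r\ge\min\{n,H_D(M)+\varepsilon\}$. Given $\bar A_r\mathbf x$ for $\mathbf x\sim D^{\otimes K}$, and independent samples from $D$, the second algorithm returns $\mathbf x$ with probability at least $1-1/m$.*

The proofs of Theorem 2 and Theorem 1(b) are in Supplement B. The idea is to apply a polar transform across the structures of a block, one coordinate at a time. Almost every transformed bit is then either nearly uniform or nearly determined by its predecessors. The model decides which bits are uniform, but their number depends essentially only on the entropy. We stagger the blocks and impose Reed–Solomon checks across them, so that only this number matters.

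### 3.2. Solving Is Equivalent to Sampling

A *weighted model* consists of a set $\mathcal X\subseteq\{0,1\}^n$ and a rational score $w:\{0,1\}^n\to[0,W]$. Both are computable in polynomial time from a description that contains $n$ and $W$ in unary. Put $P(x)=2^{w(x)-\Lambda}$ on $\mathcal X$, with $\Lambda=-\infty$ if $\mathcal X$ is empty. A class of weighted models is *self-reducible* if fixing a prefix gives another member of the class, computable in polynomial time.

Given $0<\varepsilon<1$, let $m$ be the least power of two that is at least $(4n(1+W)/\varepsilon)^{C_0}$. A *weighted query* $(\tau,r,y)$ asks for a batch with
$$\mathbf x\in\mathcal X^K,\qquad\frac1K\sum_aw(x^a)\ge\tau,\qquad A_r\mathbf x=y.$$
It is *slack* if $\mathcal X\neq\emptyset$, $\tau\le\mathbb E_Pw-\varepsilon$ and $r\le\max\{0,H(P)-\varepsilon\}$.

**Theorem 3.** *Fix a self-reducible class. If one of the following tasks has a randomized algorithm running in time polynomial in the description length and $1/\varepsilon$, then all four do.*

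1. *Sample $P$ within TV distance $\varepsilon$, when $\mathcal X\ne\emptyset$.*
2. *Estimate $\Lambda$ within $\varepsilon$, with probability at least $2/3$.*
3. *Solve every slack query with probability at least $2/3$.*
4. *For every slack pair $(\tau,r)$, solve the query with uniformly random $y$ with probability at least $1/m$.*

Thus the reduction from sampling to XOR solving can be reversed. The queries are hard only when no method at all can sample the class efficiently.

### 3.3. The Usual Hash Families Lose Exponentially

Our system hashes a batch, and it is not a dense random matrix. The next theorem shows that neither feature can be dropped in a black-box result. A *counting oracle* returns the exact number of valid extensions of any prefix, so it provides exact conditional probabilities for the uniform law on $\mathcal X$.

**Theorem 4.** *In each case below, there is a random set $\mathcal X$ of size $2^{n/2}$, independent of the hash, for which the stated bound holds. It applies to every algorithm that sees the hash and a uniform $y$ and makes $T$ calls to the counting oracle.*

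*(a) Let $n=B\ell$ with $B$ even and $\ell\ge8$. Let $h:\{0,1\}^n\to\{0,1\}^{n/2-\Delta}$ be drawn from any distribution. The probability of finding $x\in\mathcal X$ with $h(x)=y$ is at most*
$$\big(B(T+1)+1\big)2^{-\ell/8}+2^{\Delta-B/5}.$$

*(b) Let $n$ be divisible by 20, and let the batch size $K$ be any multiple of 5. Let $A$ be a uniform binary matrix with $0.45nK$ rows. The probability of finding $\mathbf x\in\mathcal X^K$ with $A\mathbf x=y$ is at most*
$$3\big((T+K)2^{-n/20}\big)^K.$$

Taking $B=\ell=\sqrt n$ in (a) shows that constant success probability needs $2^{\Omega(\sqrt n)}$ calls, even if the hash is $\sqrt n/10$ bits shorter than $\log|\mathcal X|$. This covers long XORs, short XORs and nonlinear hashes. Part (b) requires $T+K=2^{\Omega(n)}$ even after a tenth of the entropy is given up. By Theorem 2(a), our system needs only polynomially many calls on the same sets, at any inverse-polynomial loss per structure.

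## 4. Related Work

**Hashing-based inference and learning.** XOR-CD uses the constant-factor sampler of Ermon et al. (2013). We do not rely on its convergence theorem. That proof passes from a multiplicative bound on $\mathbb E_{P_\theta}\phi$ to a multiplicative bound on the gradient (Equations 8 and 9 of Ding et al.). This step does not follow, since the gradient vanishes at the optimum while the sampler's bias need not.

Solutions to random XOR queries have long been used to certify lower bounds on counts (Gomes et al., 2006). Meel et al. (2015) name the design of efficient hash functions as a research direction. Ermon et al. (2014), Zhao et al. (2016), Achlioptas & Theodoropoulos (2017) and Meel & Akshay (2020) pursue it by shortening the XORs. They analyze the statistical quality of the hash, whereas we bound the complexity of the query.

**Proofs about entropy.** The negative phase adapts the lower bound protocol of Goldwasser & Sipser (1986). The positive phase adapts the upper bound protocols of Fortnow (1987) and Aiello & Håstad (1991). Goldreich & Vadhan (1999) use such hashing ideas to compare entropies. The provers in these works are computationally unbounded.

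Aaronson (2010) shows that every sampling problem is equivalent to a search problem, by forcing a batch to have high entropy and outputting a random member. We use that device as well. His search problem is defined through Kolmogorov complexity. Ours has solutions checkable in polynomial time, at the price of assuming self-reducibility.

**Polar codes.** The components of our XOR system come from coding theory:

- Polarization is due to Arıkan (2009). Its polynomial speed was proved by Guruswami & Xia (2015) and Hassani et al. (2014), and our proof of Lemma 1 follows the two-phase argument of Błasiok et al. (2018).
- Randomized successive encoding is due to Korada & Urbanke (2010) and Honda & Yamamoto (2013).
- Guruswami et al. (2018) apply the transform column by column to compress a known hidden Markov source, with a matrix that depends on the source.
- The Reed–Solomon staircase is due to Hassani & Urbanke (2013), who use it for memoryless symmetric channels.

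Theorem 2 combines these to handle arbitrary black-box predictors, every right-hand side $y$, and data that do not follow the predictor.

## 5. Applications

We report no experiments, but record some consequences.

**Alignments and routes.** Consider the alignment and route models of Ding et al. with only their first-order features. Alignments then have a polynomial-time conditional sampler by dynamic programming. Permutations have one by Jerrum et al. (2004). In both cases, Theorem 1(b) answers the queries in polynomial time with no oracle. With the pairwise features included, Theorem 1(a) still applies to any solver, and the queries cost polynomially many calls to the best conditional sampler available.

**Independent sets.** Take $w=0$ and let $\mathcal X$ be the independent sets of a graph. By Theorem 3, slack queries are solvable in randomized polynomial time for maximum degree at most 5 (Weitz, 2006). For maximum degree 6 they are not, unless NP = RP (Sly, 2010). The XOR queries therefore have the same computational threshold as the model.

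## 6. Conclusion

Learning with XOR constraints does not require a complete solver, and its queries need not be harder than conditional sampling. Hashed data replace the solver's negative answers, and a polar XOR system keeps the overhead polynomial.

The results have limits. The batch size is far from practical. The efficient solver is a specific algorithm, and we make no claim about existing SAT or MIP solvers. Algorithm 1 produces a generator rather than a parameter vector, and its guarantee is in divergence rather than pointwise. Determining the smallest possible batch is a natural next problem.

# Supplementary Materials

## A. The XOR System

**The polar transform.** Let $G_1$ be the identity on one bit. For $v=(v',v'')\in\mathbb F_2^m$ split into halves, put $u'=G_{m/2}v'$ and $u''=G_{m/2}v''$, and define
$$G_mv=(u'_1+u''_1,\ u''_1,\ u'_2+u''_2,\ u''_2,\ \dots).$$
This is a linear bijection.

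If the bits of $v$ are independent with given rational biases, the probability of any prefix of $G_mv$ is computable exactly in polynomial time. Indeed, a prefix of even length fixes a prefix of $u'$ and a prefix of $u''$, so its probability is a product. The probability of a prefix of odd length is a sum of two such products. The recursion makes at most four calls of half the size.

**Words.** Let $N=nm$. For a block $(x^1,\dots,x^m)$, let $v_j=(x^1_j,\dots,x^m_j)$ be its $j$th column. The *word* of the block is $(G_mv_1,\dots,G_mv_n)\in\mathbb F_2^N$.

**Diagonals.** Let $s=\lceil\log N\rceil$ and $R=mN$, so that a batch has $sR$ blocks. Group them into $R$ *bundles* of $s$ blocks. Using a fixed basis, read the $i$th bits of the $s$ words of bundle $b$ as a symbol $\sigma_{b,i}\in\mathbb F_{2^s}$.

*Diagonal* $e$ consists of the symbols with $b+i=e$. It is *full* if it contains a symbol for every $i\in[N]$. There are $R-N+1$ full diagonals, and the others contain $N(N-1)$ symbols in total.

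**Checks.** Fix distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_{2^s}$ and put $\kappa=rm$. The vector $A_r\mathbf x$ lists, for every full diagonal $e$, the field elements
$$\sum_{i=1}^N\alpha_i^{\,t}\,\sigma_{e-i,i},\qquad t=0,\dots,\kappa-1,\tag{4}$$
with $0^0=1$. The vector $\bar A_r\mathbf x$ additionally lists all symbols on the diagonals that are not full.

Both maps are linear over $\mathbb F_2$. We have $K=smR$, $k_r=s\kappa(R-N+1)$ and $\bar k_r=k_r+sN(N-1)$, which gives (2). Invertibility of Vandermonde matrices gives the only property of the checks that we need:

**(V)** On a full diagonal, prescribe the values of (4) and any $N-\kappa$ of the symbols. The remaining $\kappa$ symbols then have exactly one completion.

## B. Proofs

### B.1. Polarization

The following lemma is known in substance. We prove it to make clear that the constants do not depend on the source.

**Lemma 1.** *There are absolute constants $c,C>0$ with the following property. Let $(V_a,W_a)_{a\le m}$ be i.i.d., where $V_a$ is a bit and $W_a$ takes finitely many values. Put*
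$$H=H(V_1\mid W_1),\qquad U=G_mV,\qquad q_i=\Pr[U_i=1\mid U_{<i},W].$$
*At least $m(H-Cm^{-c})$ indices satisfy $\mathbb E|q_i-\frac12|\le m^{-10}$. At least $m(1-H-Cm^{-c})$ indices satisfy $\mathbb E\min(q_i,1-q_i)\le m^{-10}$.*

*Proof.* For a bit with posterior probability $q$ given some side information, put $z=2\sqrt{q(1-q)}$ and $Z=\mathbb Ez$. Take two independent copies. Let $Z^-$ be this parameter for the sum of the two bits. Let $Z^+$ be the parameter for the second bit when the sum is also known. Direct computation gives
$$Z^+=Z^2,\qquad Z^-=\mathbb E\sqrt{z_1^2+z_2^2-z_1^2z_2^2}.$$
The square root is at most $z_1+z_2-z_1z_2$, and it is convex in each variable separately. Hence
$$Z^-\le Z(2-Z),\qquad1-(Z^-)^2\le(1-Z^2)^2.\tag{5}$$

Write $m=2^t$. By the recursion for $G_m$, the parameter of a uniformly random index is the endpoint $Z_t$ of a process $Z_0,\dots,Z_t$ that applies $+$ or $-$ according to independent fair coins.

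Let $\psi(z)=\sqrt{z(1-z^2)}$. By (5), the conditional expectation of $\psi(Z_{j+1})$ given the past is at most $F(Z_j)\psi(Z_j)$, where
$$F(z)=\tfrac12\Big(\sqrt{z+z^3}+\sqrt{(2-z)(1-z^2)}\Big).$$
We have $F(z)^2\le1-z^2+z^3<1$ on $(0,1)$, and $F(0)=F(1)=1/\sqrt2$. So $\lambda=\max_{[0,1]}F<1$, and $\mathbb E\psi(Z_j)\le\lambda^j$.

Let $\delta=2^{-168}$. Call $Z$ *low* if $Z\le\delta$, and *high* if $1-Z^2\le\delta$. Any other value has $\psi(Z)\ge\delta$. So, except with probability $\lambda^{\lfloor t/2\rfloor}/(\delta(1-\lambda))$, the process is low or high at every time $j\ge\lfloor t/2\rfloor$. In one step, $Z$ and $1-Z^2$ each at most double. The process therefore stays in the same zone during these times.

In the low zone, a $+$ step multiplies $Z$ by at most $\delta$. In the high zone, a $-$ step multiplies $1-Z^2$ by at most $\delta$. Except with probability $2e^{-t/16}$, each sign occurs at least $t/8$ times among the last $\lceil t/2\rceil$ steps. In that case, either $Z_t$ or $1-Z_t^2$ is at most $\delta^{t/8}2^t=m^{-20}$.

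Now $\mathbb E\min(q,1-q)\le Z$, and $\mathbb E|q-\frac12|\le\sqrt{1-Z^2}$ by Jensen's inequality. Hence all but an $O(m^{-c})$ fraction of the indices satisfy one of the two conditions of the lemma. The first condition implies $\mathbb Eh_2(q_i)\ge1-2m^{-10}$, and the second implies $\mathbb Eh_2(q_i)\le h_2(m^{-10})$. The chain rule gives $\sum_i\mathbb Eh_2(q_i)=mH$, and both counts follow. ∎

### B.2. Proof of Theorem 2

Choose $C_0$ so that $Cnm^{-c}+1/m\le\varepsilon$.

**Part (a).** Define an *ordinary run*, which generates one block. For $j=1,\dots,n$, call $M$ on the $m$ current prefixes to obtain $p^1_j,\dots,p^m_j$. Then draw the bits of $G_mv_j$ in order. Each is drawn with its conditional probability $q_i$ under independent $\mathrm{Bernoulli}(p^a_j)$ entries of $v_j$. If the conditioning event has probability zero, use $q_i=1/2$.

The block has law $P_M^{\otimes m}$. If $r=0$, there are no constraints, and independent ordinary runs prove the claim. Assume $r>0$.

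For each $j$, the pairs $(x^a_j,p^a_j)$ are i.i.d., with conditional entropy $\mathbb Eh_2(p^1_j)$. Put $\beta_i=\mathbb E|q_i-\frac12|$ for $i\in[N]$. Applying Lemma 1 to each column, the number of indices with $\beta_i\le m^{-10}$ is at least
$$m\big(H(M)-Cnm^{-c}\big)\ge\kappa+1.$$
Using polynomially many ordinary runs, estimate all $\beta_i$ within $m^{-10}$, with total failure probability at most $m^{-7}$. Let $I$ consist of the $\kappa+1$ indices with the smallest estimates. If the estimates are accurate, then $\beta_i\le3m^{-10}$ on $I$.

A *modified run* uses a fair coin at each index in $I$ and is otherwise ordinary. Couple it with an ordinary run by sharing the coins of $M$ and one uniform variable for each bit. The probability that they first differ at $i\in I$ is at most $\beta_i$. Their TV distance is therefore at most $3Nm^{-10}\le3m^{-8}$.

Now generate all blocks together, one diagonal at a time in increasing order. When $\sigma_{b,i}$ is reached, all earlier symbols of bundle $b$ are known, so each of its blocks can compute its own $q_i$. On each diagonal:

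1. Draw the bits at indices outside $I$ independently, with their probabilities $q_i$.
2. If the diagonal is not full, draw its symbols at indices in $I$ uniformly.
3. If it is full, draw its $\kappa+1$ symbols at indices in $I$ uniformly among the choices that make (4) agree with $y$.

By (V), such choices exist, so $A_r\mathbf x=y$. Also by (V), any one of these $\kappa+1$ symbols takes each field value in exactly one of the choices. It is therefore uniform, conditionally on all earlier diagonals.

Consequently each single block receives a fair coin at every index in $I$, given its own past. Its law is exactly that of a modified run, for every $y$, although different blocks may be dependent. The total error is at most $m^{-7}+3m^{-8}\le m^{-6}$.

**Part (b).** If $r=n$, then $\bar A_r$ is injective by (V), and Gaussian elimination recovers $\mathbf x$. Assume $r\ge H_D(M)+\varepsilon$.

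Let $\nu_j$ be the law of $(x_j,M(x_{<j}))$ for $x\sim D$. Consider guessing a bit of $G_mv_j$ from the earlier bits of $G_mv_j$ and the $m$ predictions for column $j$. By Lemma 1, the number of indices in $[N]$ at which the best guess errs with probability at most $m^{-10}$ is at least
$$N-mH_D(M)-Cnm^{1-c}\ge N-\kappa.$$

Each $\nu_j$ has at most $2(\Gamma+1)$ atoms. From $\mathrm{poly}(m,\Gamma)$ samples, compute empirical laws $\hat\nu_j$ that are all within TV distance $m^{-11}$ of the $\nu_j$, with failure probability at most $m^{-2}$. Use the guessing rule that is optimal for $\hat\nu_j^{\otimes m}$, computed as in Supplement A. The two product laws are within $m^{-10}$ of each other, so this rule has true error at most $3m^{-10}$ at the indices above.

Estimate its error at every index within $m^{-10}$ on fresh blocks, again with failure probability at most $m^{-2}$. Let $J$ consist of the $N-\kappa$ indices with the smallest estimates. The true error is at most $5m^{-10}$ on $J$.

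Decode the diagonals in increasing order, calling $M$ on the prefixes decoded so far. Diagonals that are not full are given. On a full diagonal, guess the bits at indices in $J$ and complete the rest by (V). The decoder can fail only if some guess would be wrong when supplied with the true earlier bits. A union bound over blocks and indices bounds the total failure probability by
$$2m^{-2}+m^4\cdot N\cdot5m^{-10}\le1/m.\qquad∎$$

### B.3. From Samplers to Predictors

Put $\zeta=m^{-8}$. Call $M$ *accurate* for a distribution $P$ if, on every prefix of positive probability, its output is within $\zeta$ of the true conditional probability of a 1, except with probability $\zeta$. A conditional sampler gives an accurate predictor with $\Gamma=\mathrm{poly}(m)$, by taking the empirical frequency of the next bit. On other prefixes, we impose the same time limit and allow any output.

**Lemma 2.** *Suppose $M$ is accurate for $P$, and the support of $D$ is contained in that of $P$. Then*
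$$\mathrm{TV}(P_M^{\otimes m},P^{\otimes m})\le2m^{-6},\qquad H(M)\ge H(P)-\tfrac1m,\qquad H_D(M)\le\mathbb E_D[-\log P]+\tfrac1m.$$

*Proof.* At a prefix with true conditional probability $\pi$, the prediction $p$ satisfies $\mathbb E|p-\pi|\le2\zeta$. Coupling bit by bit gives $\mathrm{TV}(P_M,P)\le2n\zeta$, which implies the first claim.

Since $|h_2(p)-h_2(\pi)|\le h_2(|p-\pi|)$, concavity gives $\mathbb Eh_2(p)\ge h_2(\pi)-h_2(2\zeta)$. Changing the law of the prefix from $P$ to $P_M$ costs at most $2n\zeta$ per coordinate. Thus
$$H(M)\ge H(P)-nh_2(2\zeta)-2n^2\zeta,$$
which implies the second claim.

Finally, $H(x_j\mid p_j)$ is at most the expected log-loss of the forecast $(p_j+\zeta)/(1+2\zeta)$. When $p_j$ is within $\zeta$ of the truth, this loss is at most $-\log P(x_j\mid x_{<j})+3\zeta$. It never exceeds $\log(3/\zeta)$. Summing over $j$ gives an excess of at most $n\zeta(3+\log(3/\zeta))\le1/m$. ∎

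### B.4. Proof of Theorem 1(b)

**Fitting a model.** The solver first runs regularized gradient descent. Put $\lambda=\varepsilon^2/(8n)$ and
$$F(\theta)=\mathcal L(\theta)+\tfrac\lambda2\|\theta\|_2^2,\qquad\nabla F(\theta)=\mathbb E_{P_\theta}\phi-\mu+\lambda\theta.$$
The function $F$ is $\beta$-smooth with $\beta=d+1$. Also $\mathcal L\ge0$ and $F(0)\le n$.

Starting from $\theta=0$, use the sampler and the data to compute a vector $g$, rounded to a fixed grid, with $\|g-\nabla F(\theta)\|_2\le\lambda/8$. Stop if $\|g\|_2\le\lambda/2$. Otherwise move to $\theta-g/\beta$. By smoothness, this decreases $F$ by at least
$$\frac{\|g\|_2^2}{4\beta}\ge\frac{\lambda^2}{16\beta}.$$
So there are at most $16\beta n/\lambda^2$ moves. Every iterate has $F(\theta)\le n$, and hence $\lambda\|\theta\|_2\le\sqrt{2n\lambda}=\varepsilon/2$. With polynomially many samples, all gradient estimates are accurate except with probability $1/m$.

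At the final point $\hat\theta$, we have $\|\nabla F(\hat\theta)\|_2\le\lambda$. Therefore
$$\|\mathbb E_{P_{\hat\theta}}\phi-\mu\|_2\le\lambda+\varepsilon/2\le\varepsilon.\tag{6}$$
By (1) with $Q=P_{\hat\theta}$,
$$H(P_{\hat\theta})-\mathcal L(\hat\theta)=\lambda\|\hat\theta\|_2^2-\hat\theta\cdot\nabla F(\hat\theta)\ge-\lambda/4\ge-\varepsilon/4.\tag{7}$$

**Choosing the rate.** Let $M$ be accurate for $P_{\hat\theta}$. Lemma 2 and (7) give
$$H(M)\ge\mathrm{OPT}-\varepsilon/2,\qquad H_D(M)\le H(M)+\varepsilon/2.$$
The solver estimates $H(M)$ within $\varepsilon/4$ by simulation, with failure probability at most $1/m$. It subtracts $5\varepsilon/4$, rounds down to a multiple of $1/m$, and replaces a negative value by 0. The resulting rate satisfies
$$H(M)-2\varepsilon\le r\le\max\{0,H(M)-\varepsilon\}.$$
In particular, $r\ge\mathrm{OPT}-3\varepsilon$.

**The positive phase.** Since $r+4\varepsilon\ge H_D(M)+\varepsilon$, Theorem 2(b) applies at rate $r'$. The solver passes except with probability $1/m$.

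**The negative phase.** Except with probability $1/m$, we have $\|\hat\mu-\mu\|_\infty\le\varepsilon$. The four failure events so far have total probability at most $4/m$. Outside them, the solver applies Theorem 2(a).

By Lemma 2, each block is within $3m^{-6}$ of $P_{\hat\theta}^{\otimes m}$. Hoeffding's inequality and a union bound show that all blocks are valid, with feature means within $\varepsilon$ of $\mathbb E_{P_{\hat\theta}}\phi$ in every coordinate, except with probability
$$m^4\big(3m^{-6}+2de^{-2m\varepsilon^2}\big)\le1/m.$$
By (6), the batch mean is then within $3\varepsilon$ of $\hat\mu$, so the batch is accepted. ∎

### B.5. Proof of Theorem 3

**Task 1 or 2 gives Task 3.** By self-reducibility, either task yields an accurate predictor $M$ for $P$ in polynomial time. For Task 1, use empirical frequencies. For Task 2, amplify the estimates by taking medians, and round a ratio of estimated partition functions.

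Lemma 2 gives $H(M)\ge H(P)-\varepsilon/2$, so Theorem 2(a) applies to a slack query with $\varepsilon/2$ in place of $\varepsilon$. As in B.4, except with probability $1/m$, all blocks are valid and have mean score at least $\mathbb E_Pw-\varepsilon\ge\tau$.

**Task 3 gives Task 4** immediately.

**Task 4 gives Tasks 1 and 2.** For each multiple $\tau$ of $\varepsilon$ in $[-\varepsilon,W]$ and each rate $r$, pose $m^2$ queries with independent uniform $y$. There are at most $m^6$ queries. Enforce the solver's time bound and check every answer.

Define the *value* of a query as $v=\tau+k_r/K$. Keep a solved query of largest value $\hat v$, and output $\hat v$ together with a random member of its batch. If no query is solved, report $-\infty$. This handles empty $\mathcal X$, so assume $\mathcal X\ne\emptyset$.

Some slack pair on the grid has $\tau\ge\mathbb E_Pw-2\varepsilon$ and $r\ge H(P)-\varepsilon-1/m$. Since $\Lambda=H(P)+\mathbb E_Pw$, its value is at least $\Lambda-4\varepsilon$. Hence the event $E=\{\hat v\ge\Lambda-4\varepsilon\}$ has probability at least $1-e^{-m}$.

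Fix a query of value $v$, and a batch $\mathbf x\in\mathcal X^K$ with mean score at least $\tau$. Then
$$\Pr_y[A_r\mathbf x=y]=2^{K(\tau-v)}\le2^{K(\Lambda-v)}P^{\otimes K}(\mathbf x).\tag{8}$$
Summing (8) over batches and queries gives $\Pr[\hat v\ge\Lambda+\varepsilon]\le m^62^{-\varepsilon K}$. Thus $\hat v$ estimates $\Lambda$ within $4\varepsilon$ with high probability.

Also by (8), the law of the retained batch, conditioned on $E$, is pointwise at most $2m^62^{4\varepsilon K}P^{\otimes K}$. Its divergence from $P^{\otimes K}$ is therefore at most $5\varepsilon K$. Divergence from a product measure is superadditive over coordinates, and divergence is convex. So a random member has divergence at most $5\varepsilon$ from $P$. Pinsker's inequality and a rescaling of $\varepsilon$ finish the proof. ∎

### B.6. Proof of Theorem 4

In both parts we fix the algorithm's coins.

**Part (a).** Fix $h$. We may assume $\Delta\le B/5$, since otherwise the bound exceeds 1.

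Split strings into $B$ segments $x_{[1]},\dots,x_{[B]}$ of length $\ell$. Choose a uniform set $S\subset[B]$ of size $B/2$, and a uniformly random function $f$ from prefixes to $\{0,1\}^\ell$. Put
$$\mathcal X=\{x:\ x_{[j]}=f(x_{[<j]})\text{ for all }j\in S\}.$$
Reveal $S$ to the algorithm. A counting query can be answered with at most $B$ evaluations of $f$. Including a check of the output, at most $B(T+1)$ values of $f$ are examined.

For a string $x$, consider the members of $h^{-1}(h(x))$ that agree with $x$ before segment $j$. Let $2^{-e_j(x)}$ be the fraction of them that also agree on segment $j$. Then $e_j(x)\ge0$ and
$$\sum_je_j(x)=\log|h^{-1}(h(x))|.$$
Put $J(x)=\{j:e_j(x)\ge7\ell/8\}$. We exclude two bad events.

First, $\mathbb E_y|h^{-1}(y)|=2^{n/2+\Delta}$. By Markov's inequality, except with probability $2^{-\ell/8}$,
$$\log|h^{-1}(y)|\le n/2+\Delta+\ell/8\le5n/8.$$
In that case, $|J(x)|\le5B/7\le3B/4$ for every $x\in h^{-1}(y)$.

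Second, fix $y$ and a prefix. At most $2^{7\ell/8}$ values of the next segment have conditional frequency above $2^{-7\ell/8}$ in $h^{-1}(y)$. A newly examined value of $f$ is among them with probability at most $2^{-\ell/8}$. So, except with probability $B(T+1)2^{-\ell/8}$, a correct output $x$ has $S\subseteq J(x)$.

Now fix $x$ with $|J(x)|\le3B/4$. The event $S\subseteq J(x)$ has probability at most $(3/4)^{B/2}\le2^{-B/5}$. Given $S$, the event $x\in\mathcal X$ has probability $2^{-n/2}$. Independently, $h(x)=y$ has probability $2^{\Delta-n/2}$. Summing over all $2^n$ strings bounds the remaining success probability by $2^{\Delta-B/5}$.

**Part (b).** Let $\ell=n/2$ and $\mathcal X=\{(u,f(u))\}$, for a uniformly random $f:\{0,1\}^\ell\to\{0,1\}^\ell$. The matrix $A$ has $0.9K\ell$ rows. Including a check of the output, the algorithm examines at most $T'=T+K$ distinct values of $f$. Let $\xi_1,\xi_2,\dots$ be the corresponding members of $\mathcal X$, in order of discovery.

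At most $K^K2^{0.8K\ell}$ valid batches have at most $0.8K$ distinct members. The probability that $y$ is the hash of one of them is at most $K^K2^{-0.1K\ell}$.

Any other correct output has the form $x^a=\xi_{\pi(a)}$, for a map $\pi:[K]\to[T']$ with more than $0.8K$ distinct values. Fix $\pi$, and let $J$ consist of its $0.4K$ largest values. For $t$ in the image of $\pi$, let $B_t$ be the sum of the column blocks of $A$ at the positions $a$ with $\pi(a)=t$. These matrices are independent and uniform. The equation $A\mathbf x=y$ becomes
$$\sum_{t\in J}B_t\xi_t=y+\sum_{t\in\operatorname{im}\pi\setminus J}B_t\xi_t.$$

The linear map on the left has $0.8K\ell$ columns, so it is injective except with probability $2^{-0.1K\ell}$. When it is injective, the equation determines all $\xi_t$ with $t\in J$ before the first of them is discovered. Each contains a fresh uniform value of $f$. They therefore all match with probability at most $2^{-0.4K\ell}$.

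A union bound over $\pi$ bounds the total success probability by
$$K^K2^{-0.1K\ell}+(T')^K\big(2^{-0.1K\ell}+2^{-0.4K\ell}\big)\le3\big(T'\,2^{-n/20}\big)^K.\qquad∎$$
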